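\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ht}{\mathbb{H}_s}
\newcommand{\T}{\mathsf{T}}
\newcommand{\xk}[1]{x^{(#1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Universal Schedule for Accelerated Hard Thresholding\\ that Attains the $\ell_0$ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $s$-sparse vector in $\R^n$ is determined by $2s$ generic linear measurements, whereas the usual guarantees for iterative hard thresholding ask for about $s\log(n/s)$. We show that the gap can be closed by changing only the two scalars in the polynomially accelerated iteration. There is one explicit sequence of step-lengths $\gamma_k>0$ and weights $1\le\omega_k<2$, independent of the matrix, the data and the dimensions, for which the iteration converges to every $s$-sparse vector from exactly $2s$ Gaussian measurements. This holds with high probability for $n\le e^{cs}$, a range that is optimal up to the constant $c$. If the data have no $s$-sparse solution, the iterates are dense among the $s$-sparse vectors.

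With unrestricted coefficients we also recover almost every $s$-sparse vector from $s+1$ measurements, for every $n$ and almost every matrix with unit columns. The schedules carry out an exhaustive search, and we claim no rate of convergence.
\end{abstract}

\section{Introduction}
The task in compressive sensing is to recover a sparse vector $x\in\R^n$ from measurements $y=\Phi x\in\R^m$, where $m$ is much smaller than $n$. If $x$ has at most $s$ non-zero components, then $m=2s$ measurements in general position determine it, and no smaller number determines every such vector. We call this the \emph{$\ell_0$ bound}, since it is attained by minimising the number of non-zero components subject to the measurements.

The standard algorithms stop short of this bound. Whatever the matrix, $\ell_1$ minimisation needs $m$ to be of order $s\log(n/s)$ to recover all $s$-sparse vectors \cite{FPRU}. The guarantees for iterative hard thresholding (IHT) \cite{BD09} ask for the same order.

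Pope \cite{Pope} studied IHT with a general step-length, under the name Modified Frame Reconstruction (MFR). His Lemma 8 and Corollary 9 assert that a suitable step-length makes MFR attain the $\ell_0$ bound. As we will see, that assertion is false. The same paper, however, proposes two modifications: the step-length may change at each iteration, and the last two iterates may be combined with a weight, as in Chebyshev acceleration. This suggests the following question.
\begin{quote}
Can the step-lengths and weights be fixed in advance so that the accelerated iteration does attain the $\ell_0$ bound?
\end{quote}
There are reasons to expect that they cannot. The iteration remembers only two sparse vectors. An index can enter the support only by winning a comparison of magnitudes. A schedule fixed in advance cannot see the residual, so it does not know where the iterate is, or whether it has already found the answer.

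We prove that the answer is nevertheless yes for Gaussian matrices, and that a single schedule serves all dimensions and all signals. The result concerns what the iteration is capable of in exact arithmetic. The schedule is far too long for practical use.

\subsection{Paper Overview}
Section \ref{sec:back} recalls the $\ell_0$ bound, the frame algorithm and polynomial acceleration. In Section \ref{sec:alg} we define the schedule, prove the main theorem and show that its range of dimensions cannot be much enlarged. Section \ref{sec:mod} treats longer signals, $s+1$ measurements, noise and short schedules tuned to the signal. Section \ref{sec:comp} compares the results with earlier work.

\subsection{Notation}
Throughout, $3\le s<m\le n$ and $\|\cdot\|$ is the Euclidean or operator norm. The columns of $\Phi\in\R^{m\times n}$ are $\varphi_1,\dots,\varphi_n$. We call $\Phi$ \emph{Gaussian} if its entries are independent $N(0,1/m)$ variables. Put
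\[
G=\Phi^\T\Phi,\qquad f(q)=\|y-\Phi q\|^2,\qquad g(q)=\Phi^\T(y-\Phi q).
\]
The set of vectors with at most $s$ non-zero entries is $\Sigma$, and its members are called $s$-sparse. The set of exact solutions is $X=\{q\in\Sigma:\Phi q=y\}$.

The symbols $S,S',T$ denote sets of exactly $s$ indices. We write $\R^S$ for the vectors in $\R^n$ that vanish off $S$, $q_S$ for the projection of $q$ onto $\R^S$, and $\Phi_S$ for the submatrix of columns in $S$. The matrix $G_{SS}=\Phi_S^\T\Phi_S$ is regarded as an operator on $\R^S$.

The operator $\Ht$ keeps $s$ entries of largest magnitude and sets the others to zero. Ties may be broken in any way. A vector $a$ has \emph{top set} $S$ if $\min_{i\in S}|a_i|>\max_{j\notin S}|a_j|$. However ties are broken, $\Ht$ is continuous at every vector that is $s$-sparse or has a top set.

\section{Background}\label{sec:back}
\subsection{Compressive Sensing}
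Suppose that any $m$ columns of $\Phi$ are linearly independent. Then $f$ has a unique minimiser $z_S$ on each $\R^S$, and
\begin{equation}\label{eq:ls}
f(q)=f(z_S)+\|\Phi(q-z_S)\|^2,\qquad g(q)_S=G_{SS}(z_S-q)\qquad(q\in\R^S).
\end{equation}
We call $S$ \emph{solving} if $f(z_S)=0$. The set $X$ consists of the $z_S$ with $S$ solving, so it is finite. If $m=2s$ it has at most one element, because the difference of two elements is a $2s$-sparse vector in the kernel of $\Phi$. See \cite[Chapter 2]{FR}.

\subsection{Frames}
The frame algorithm, or Richardson iteration, on a fixed support is $q\mapsto q+\tau g(q)_S$. By \eqref{eq:ls}, steps of lengths $\tau_0,\dots,\tau_r$ take $q\in\R^S$ to
\begin{equation}\label{eq:poly}
z_S+P(G_{SS})(q-z_S),\qquad P(\lambda)=\prod_{l=0}^r(1-\tau_l\lambda).
\end{equation}
Usually $P$ is chosen to be small on the spectrum \cite{Young}. We will also use it to move $q$ to a prescribed place.

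\subsection{Polynomial Acceleration}
Thresholding the semi-iterative recursion of \cite{GV,Gro} gives Algorithm 2 of \cite{Pope}. With a variable step-length it reads
\begin{equation}\label{eq:it}
\xk{k+1}=\Ht\Big[\xk{k-1}+\omega_k\Big(\gamma_k\,g(\xk{k})+\xk{k}-\xk{k-1}\Big)\Big],\qquad k\ge0.
\end{equation}
The choice $\omega_k=1$ is a plain MFR step, and the Chebyshev weights lie in $[1,2)$. In current language, \eqref{eq:it} is heavy-ball IHT with momentum $\omega_k-1$.

\section{Reconstruction Algorithm}\label{sec:alg}
\subsection{The Universal Schedule}
Call a pair $(\gamma,\omega)$ a \emph{letter}, and call it \emph{standard} if $\gamma>0$ and $1\le\omega<2$. A \emph{word} is a finite list of letters whose first letter has $\omega=1$. The effect of a word thus depends on the current iterate but not on the previous one.

Fix a computable list $w_1,w_2,\dots$ of the words made of standard letters with rational entries, in which each such word occurs infinitely often.

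\medskip
\noindent\textbf{Algorithm 1.} Start from any $\xk{-1},\xk0\in\R^n$. For $j=1,2,\dots$, stage $j$ runs \eqref{eq:it} in two parts.
\begin{enumerate}
\item \textbf{Settling:} apply the letter $(1/j,1)$ a total of $\lceil B_j^{10}\rceil$ times.
\item \textbf{Steering:} apply the word $w_j$.
\end{enumerate}
Here
\[
B_j=j\prod_{(\gamma,\omega)} \Big[j(1+|\gamma|)(1+|\omega|)\Big],
\]
where the product runs, with multiplicity, over the letters of all earlier stages and those of $w_j$.

\medskip
The coefficients do not depend on $\Phi$, $y$, $m$, $n$ or $s$. The \emph{unrestricted} version of Algorithm 1 is defined in the same way from all rational letters.

The idea is as follows. Settling brings the iterate close to one of finitely many least squares solutions. We will show that one word takes all of these close to $X$ at once. That word is eventually applied. From then on, settling makes the error so small that no later word can do harm.

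\subsection{Analysis of Performance}
Our main result is Theorem \ref{thm:main}. It follows from the deterministic Proposition \ref{prop:main}.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $\Phi\in\R^{2s\times n}$ be Gaussian, where $3s\le n\le e^{cs}$. With probability at least $1-e^{-cs}$, Algorithm 1 satisfies the following for all $y\in\R^{2s}$ and all starting vectors.
\begin{enumerate}
\item[(a)] If $y=\Phi x$ with $x$ being $s$-sparse, then $\xk{k}\to x$.
\item[(b)] If there is no such $x$, then every $s$-sparse vector is a limit point of $(\xk k)$.
\end{enumerate}
\end{thm}

We say that $\Phi$ is \emph{generic} if
\begin{enumerate}
\item[(G1)] any $m$ columns are linearly independent;
\item[(G2)] $G_{SS}$ and $G_{S'S'}$ have no common eigenvalue when $S\ne S'$;
\item[(G3)] for each $S$ and each eigenvector $u\in\R^S$ of $G_{SS}$, the $n$ entries of $Gu$ are non-zero and have distinct magnitudes.
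\end{enumerate}
Since $(Gu)_S$ is a multiple of $u$, the entries of $u$ on $S$ are then non-zero and have distinct magnitudes. In particular all eigenvalues of $G_{SS}$ are simple.

For $p\in\R^S$ and real $\tau,\gamma$, put
\[
a^S_{\tau,\gamma}(p)=p+\tau g(p)_S+\gamma g(p)_{S^c}.
\]
Draw an \emph{arrow} $S\to S'$ if $|S'\setminus S|=1$ and some vector $a^S_{\tau,\gamma}(p)$ has top set $S'$. The arrow is \emph{plain} if this can be achieved with $\tau=\gamma>0$. We call $(\Phi,y)$ \emph{connected} if, for all $S$ and $T$, some path of arrows starting at $S$ ends at $T$ or at a solving set. It is \emph{plainly connected} if plain arrows suffice.

\begin{prop}\label{prop:main}
Let $\Phi$ be generic and $(\Phi,y)$ plainly connected. If $X\neq\emptyset$, then Algorithm 1 converges to a point of $X$. If $X=\emptyset$, then every point of $\Sigma$ is a limit point of its iterates. If $(\Phi,y)$ is only connected, the same holds for the unrestricted version.
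\end{prop}

To prove the proposition we need five lemmas, in all of which $\Phi$ is generic. The first three concern an idealised iteration with two kinds of \emph{move}. For a vector $q$ whose support is exactly $S$, they are
\[
\text{the \emph{slide} }\ q\mapsto q+\tau g(q)_S\quad(\tau>0),\qquad\qquad
\text{the \emph{jump} }\ q\mapsto\Ht\big[a^S_{\tau,\gamma}(q)\big].
\]
A jump with $\tau=\gamma>0$ is \emph{plain}. Both moves are defined to fix the points of $X$, where $g$ vanishes.

A move is \emph{safe} at $q$ if $q\in X$, or if $q$ has exactly $s$ non-zero entries and, in the case of a jump, $a^S_{\tau,\gamma}(q)$ has a top set. A sequence of moves is safe on a set $Q$ if, starting from any point of $Q$, each move is safe where it is applied. The same parameters $\tau,\gamma$ are used for all points of $Q$.

A vector $q$ with support exactly $S$ is \emph{moving} if $q\ne z_S$. Expand $q-z_S$ in eigenvectors of $G_{SS}$, and let $A(q)$ be $z_S$ plus the span of those eigenvectors that occur with a non-zero coefficient. We call $q$ \emph{free} if $A(q)=\R^S$.

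\begin{lem}\label{lem:slide}
Let $Q$ be a finite set of moving vectors, let $q\in Q$, and let $U$ be a non-empty relatively open subset of $A(q)$. For each $p\in Q$ let finitely many affine functions be given, none of them constant on $A(p)$. Then there are $s+1$ slides, safe on $Q$, which take $q$ into $U$ and take each $p\in Q$ to a moving vector $p'$ such that $p'$ has the same support as $p$, $A(p')=A(p)$, and none of the functions given for $p$ vanishes at $p'$.
\end{lem}
\begin{proof}
Let $p\in Q$ have support $S$, and let $\lambda_1,\dots,\lambda_s$ be the eigenvalues of $G_{SS}$. They are positive and distinct. Given reals $b_1,\dots,b_s$, put $\tau_0=M$ and $\tau_i=(1+b_i/M)/\lambda_i$. These are positive for large $M$, and the polynomial in \eqref{eq:poly} satisfies
\[
P(\lambda_i)\longrightarrow b_i\lambda_i\prod_{l\ne i}(1-\lambda_i/\lambda_l)\qquad(M\to\infty).
\]
The limits can be prescribed freely. Hence, as $(\tau_0,\dots,\tau_s)$ ranges over $(0,\infty)^{s+1}$, the images of $p$ under \eqref{eq:poly} are dense in $A(p)$.

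It follows that the parameters taking $q$ into $U$ form a non-empty open set. It also follows that each given function, evaluated at the image of $p$, is a non-zero polynomial in the parameters. The entries on $S$ of the intermediate points, and the factors $1-\tau_l\lambda_i$, are non-zero polynomials too, as they do not vanish when all the $\tau_l$ are zero. Choose parameters in the open set at which none of these finitely many polynomials vanishes.
\end{proof}

If $G_{SS}u=\lambda u$, then the derivative of the affine map $a^S_{\tau,\gamma}$ in the direction $u$ is
\begin{equation}\label{eq:d}
d=(1-\tau\lambda)u-\gamma(Gu)_{S^c}.
\end{equation}
Call $(\tau,\gamma)$ \emph{admissible} if two conditions hold for every $S$ and every eigenvector $u$ of $G_{SS}$. First, the entries of $d$ are non-zero and have distinct magnitudes. Second, $\ip{u'}{d}\ne0$ whenever $u'$ is an eigenvector of $G_{S'S'}$ and $|S'\setminus S|=1$.

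The pairs that are not admissible lie on finitely many lines, none of which is the diagonal $\tau=\gamma$. Indeed, by (G3), none of the affine functions $d_i$ and $d_i\pm d_l$ $(i\neq l)$ of $(\tau,\gamma)$ vanishes on the whole diagonal. If $S'\setminus S=\{j\}$, then
\[
\ip{u'}{d}=(1-\tau\lambda)\ip{u'}{u}-\gamma u'_j(Gu)_j .
\]
This is non-zero at the origin if $\ip{u'}{u}\ne0$, and otherwise it is a non-zero multiple of $\gamma$.

\begin{lem}\label{lem:round}
Let $Q$ be a finite set of moving vectors and let $q\in Q$ have support $S$. Let $(\tau,\gamma)$ be admissible and $|S'\setminus S|=1$. Suppose that $a^S_{\tau,\gamma}$ has top set $S'$ at some point of $A(q)$. Then there are $s+1$ slides which, followed by the jump $(\tau,\gamma)$, are safe on $Q$, take every member of $Q$ to a moving vector, and take $q$ to a free vector with support $S'$.
\end{lem}
\begin{proof}
Apply Lemma \ref{lem:slide}, with $U$ the set of points of $A(q)$ at which the top set is $S'$. For $p\in Q$, let $a$ be the map $a_{\tau,\gamma}$ belonging to the support of $p$. Use the functions
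\[
a_i,\qquad a_i\pm a_l\quad(i\ne l),\qquad a_i-(z_T)_i\quad(\text{all }T).
\]
By \eqref{eq:d} and admissibility, none is constant on $A(p)$. Where none vanishes, the jump is safe, and its result has $s$ non-zero entries and differs from every $z_T$.

For $q$, use in addition the functions $\ip{u'}{a-z_{S'}}$, where $u'$ runs through an eigenbasis of $G_{S'S'}$. These are also non-constant on $A(q)$. Where none vanishes, the result is free.
\end{proof}

\begin{lem}\label{lem:gather}
Let $(\Phi,y)$ be connected and let $Q$ be a finite set of moving vectors.
\begin{enumerate}
\item[(a)] If $X\ne\emptyset$, some finite sequence of moves, safe on $Q$, takes all of $Q$ into $X$.
\item[(b)] If $X=\emptyset$ and $V\subset\R^n$ is an open set that meets $\Sigma$, there is a finite sequence of moves, safe on $Q$, during which every member of $Q$ visits $V$.
\end{enumerate}
If $(\Phi,y)$ is plainly connected, all the jumps can be taken plain.
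\end{lem}
\begin{proof}
We attend to one member $q\in Q$ at a time, replacing $q$ and $Q$ by their images after each step.

\emph{Freeing.} Let $q$ have support $S$. Take an eigenvector $u$ of $G_{SS}$, with eigenvalue $\lambda$, such that $z_S+u\in A(q)$. Let $\alpha_1<\alpha_2$ be the two smallest values of $|u_i|$ on $S$. Let $\beta_1>\beta_2$ be the two largest values of $|(Gu)_j|$ off $S$, with $\beta_2=0$ if $n=s+1$. Choose an admissible pair $(t,t)$ with $0<t<1/\lambda$ and
\[
\frac{\beta_2}{\alpha_2}<\frac{1-t\lambda}{t}<\frac{\beta_1}{\alpha_1}.
\]
The vector \eqref{eq:d} then has a top set $S'$, obtained from $S$ by exchanging the index of $\alpha_1$ for that of $\beta_1$. So does $a^S_{t,t}(z_S+Mu)$ for large $M$. Lemma \ref{lem:round} now makes $q$ free and keeps all of $Q$ moving.

\emph{Travelling.} Let $q$ be free with support $S$, and let $S\to S'$ be an arrow. Having top set $S'$ is an open condition, so the arrow is witnessed by an admissible pair. If the arrow is plain, this pair can be taken with $\tau=\gamma>0$. Since $A(q)=\R^S$, Lemma \ref{lem:round} applies. Thus $q$ can follow any path of arrows and remain free, while all of $Q$ remains moving.

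In case (b) there are no solving sets, so $q$ can travel to a set $T$ for which $\R^T$ meets $V$. Lemma \ref{lem:slide} then takes it into $V$. Repeating this for the other members proves (b).

\emph{Landing.} In case (a), let $q$ travel to a solving set $T$. Consider the $s$ slides whose lengths are the reciprocals of the eigenvalues of $G_{TT}$. For $p\in Q$ and $1\le l\le s$, formula \eqref{eq:poly} for the first $l$ of them defines an affine map $L_l$ on $A(p)$.

If $p$ has support $S\ne T$, then $L_l$ is a bijection of $A(p)$ fixing $z_S$, by (G2). Each of its entries on $S$ is non-constant, by (G3). If $p$ has support $T$, then either $L_l$ is constantly equal to $z_T\in X$, or some eigenvector survives and each of its entries on $T$ is non-constant. For $l=s$ the first alternative holds.

We first apply Lemma \ref{lem:slide} to make all these non-constant entries non-zero, and then apply the $s$ slides. They are safe. They take the members with support $T$ to $z_T$ and leave the others moving. The number of moving members has decreased, and later moves fix $X$. Induction proves (a).
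\end{proof}

The next lemma returns to the real iteration. Momentum allows it to travel a long way along $g(q)_S$ without admitting new indices.

\begin{lem}\label{lem:sim}
Let a move be safe at each point of a finite set $Q$, and let $\varepsilon>0$. There are $\eta>0$ and a word of rational letters which, for each $q\in Q$, takes any iterate within $\eta$ of $q$ to within $\varepsilon$ of the image of $q$ under the move. For a slide or a plain jump the letters can be taken standard.
\end{lem}
\begin{proof}
We first give a word of real letters and start it exactly at $q$. If $q\in X$, every argument of $\Ht$ equals $q$, whatever the word. Otherwise let $q$ have support $S$.

For a slide of length $\tau$, use $(\tau/N,1)$ followed by $N-1$ copies of $(0,2)$. For large $N$ the first argument of $\Ht$ has top set $S$, and the first letter produces $q+(\tau/N)g(q)_S$. The later arguments are $2\xk k-\xk{k-1}\in\R^S$. The word therefore ends at $q+\tau g(q)_S$.

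For a jump with $\tau=\gamma$, use the single letter $(\gamma,1)$. For a jump with $\tau\ne\gamma$, use $(t,1)$ and then $(\gamma/\omega,\omega)$, where $\omega=(\tau-\gamma)/t$ and $t>0$ is small. The second argument of $\Ht$ is
\[
q+(\tau-\gamma)g(q)_S+\gamma\, g\big(q+t\,g(q)_S\big)=a^S_{\tau,\gamma}(q)-\gamma t\,G\,g(q)_S .
\]
For small $t$ this has the same top set as $a^S_{\tau,\gamma}(q)$ and is within $\varepsilon/2$ of it.

One value of $N$ or $t$ serves all of $Q$. In each of these runs, every argument of $\Ht$ is $s$-sparse or has a top set. The final iterate is therefore continuous at that run, as a function of the starting point and the letters. Replace the letters by nearby rational ones, keeping $\omega=1$ in the first. For slides and plain jumps the replacements can be standard.
\end{proof}

Lemma \ref{lem:sim} extends to any finite safe sequence of moves. We choose the words from last to first, taking the $\varepsilon$ of each move no larger than the $\eta$ of the next. The concatenated word then follows every intermediate point of the sequence to any prescribed accuracy.

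We turn to settling. Let $Z$ be the set of those $z_S$ for which $S$ is not solving and all $s$ entries of $z_S$ on $S$ are non-zero. Fix $\rho>0$ smaller than $f(z_S)$ for every $S$ that is not solving.

\begin{lem}\label{lem:settle}
There is a constant $C_1=C_1(\Phi,y)$ with the following property. Let $0<\gamma\le1/C_1$, $0<\eta\le\gamma/C_1$, $q_0\in\Sigma$ and $q_{k+1}=\Ht[q_k+\gamma g(q_k)]$. Then
\begin{equation}\label{eq:desc}
\|q_{k+1}-q_k\|^2\le2\gamma\big(f(q_k)-f(q_{k+1})\big).
\end{equation}
If $N\ge\max\{1,\,2f(q_0)/(\gamma\eta^2)\}$, then $q_N$ is within $C_1\eta$ of $Z\cup X$. If moreover $f(q_0)<\rho$, then $q_N$ is within $C_1\eta$ of $X$.
\end{lem}
\begin{proof}
The positive constants $c,C$ in this proof depend only on $\Phi$ and $y$, and $C_1$ is chosen large in terms of them.

Inequality \eqref{eq:desc} is the usual descent estimate \cite{BD08,CT}. Put $\Delta=q_{k+1}-q_k$. As $q_k$ is $s$-sparse, $\|\Delta-\gamma g(q_k)\|\le\|\gamma g(q_k)\|$. Hence
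\[
f(q_k)-f(q_{k+1})=2\ip{g(q_k)}{\Delta}-\|\Phi\Delta\|^2\ge(1/\gamma-\|G\|)\|\Delta\|^2\ge\|\Delta\|^2/(2\gamma).
\]
Summing, we find a step $k<N$ with $\|\Delta\|\le\gamma\eta$. Let $S$ be the set kept at this step. Then $\Delta_S=\gamma g(q_k)_S$, so $\|g(q_{k+1})_S\|\le2\eta$. By \eqref{eq:ls}, both $q_k$ and $q_{k+1}$ are within $C\eta$ of $z_S$.

\emph{Case 1: $S$ is solving.} This must be the case if $f(q_0)<\rho$, since $f(z_S)\le f(q_{k+1})\le f(q_0)$. We have $f(q_N)\le f(q_{k+1})\le C\eta^2<\rho$. Choose $T$ with $q_N\in\R^T$. By \eqref{eq:ls}, $T$ is solving and $\|q_N-z_T\|\le C\eta$.

\emph{Case 2: $S$ is not solving.} By (G1), $\Phi^\T$ is injective, so $|g(z_S)_j|\ge c$ for some $j\notin S$. We have $|(q_k)_j|=|\Delta_j|\le\gamma\eta$. The discarded entry $(q_k)_j+\gamma g(q_k)_j$ therefore has magnitude at least $c\gamma/2$, and so does every entry that is kept. The entries of $z_S$ on $S$ thus have magnitude at least $c\gamma/2-C\eta>0$, and $z_S\in Z$.

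The non-zero entries of the finitely many members of $Z$ are bounded away from zero. Hence, if $p\in\R^S$ is within $C\eta$ of $z_S$, then $p+\gamma g(p)$ has top set $S$. The next step multiplies $p-z_S$ by the contraction $I-\gamma G_{SS}$. All later iterates therefore remain within $C\eta$ of $z_S$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We have $\|\Ht[a]\|\le\|a\|$, and $\|\Ht[a]-x\|\le2\|a-x\|$ for $x\in\Sigma$. Consequently a letter $(\gamma,\omega)$ increases each of the quantities
\begin{equation}\label{eq:growth}
\max\{1,\|\xk k\|,\|\xk{k-1}\|\},\qquad \max\{\|\xk k-x\|,\|\xk{k-1}-x\|\}\quad(x\in X)
\end{equation}
by a factor of at most $C(1+|\gamma|)(1+|\omega|)$, where $C=C(\Phi,y)$.

For all large $j$, stage $j$ therefore starts at an $s$-sparse vector of norm at most $B_j$. Since $B_j\ge j$, the value of $f$ there is at most $B_j^3/2$. Lemma \ref{lem:settle} applies with $\gamma=1/j$, $\eta=B_j^{-3}$ and $N=\lceil B_j^{10}\rceil$. Thus, for all large $j$, the word $w_j$ starts within $C_1B_j^{-3}$ of $Z\cup X$.

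For $z\in Z$ the vector $g(z)$ is non-zero and vanishes on the support of $z$. Choose a large integer $M$, and let $Q$ be the finite set of all possible values of $\Ht[z+Mg(z)]$, over all $z\in Z$ and all ways of breaking ties. Each member of $Q$ has $s$ non-zero entries and is longer than every $z_T$, so it is moving. If $a'$ is close enough to $a$, any set that $\Ht$ may keep for $a'$ may also be kept for $a$. Hence the letter $(M,1)$ takes all points sufficiently close to $Z\cup X$ into any prescribed neighbourhood of $Q\cup X$.

Suppose that $X=\emptyset$, and let $V$ be an open set meeting $\Sigma$. Follow the letter $(M,1)$ by the word that Lemma \ref{lem:sim} provides for the moves of Lemma \ref{lem:gather}(b). The resulting word produces an iterate in $V$ whenever it starts close enough to $Z$. It equals $w_j$ for infinitely many $j$, so $V$ is visited infinitely often.

Suppose now that $X\ne\emptyset$. The moves of Lemma \ref{lem:gather}(a) are safe on $Q\cup X$. In the same way they give a word that ends with $f<\rho$ whenever it starts close enough to $Z\cup X$. Hence there are arbitrarily late stages that begin with $f<\rho$.

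Let stage $j$ be one of these, with $j$ large. By Lemma \ref{lem:settle}, its settling part ends within $C_1B_j^{-3}$ of some $x\in X$. The first letter of $w_j$ ignores the previous iterate, so the bound on \eqref{eq:growth} keeps all iterates during $w_j$ within $C_1B_j^{-2}$ of $x$. Stage $j+1$ therefore begins with $f\le CB_j^{-4}<\rho$, and the argument repeats at every later stage.

Together with \eqref{eq:desc}, this shows that $f(\xk k)\to0$ and $\xk{k+1}-\xk k\to0$ along the whole sequence. By \eqref{eq:ls}, the distance from $\xk k$ to $X$ tends to zero. As $X$ is finite, the iterates converge to one of its points.
\end{proof}

It remains to check the hypotheses of the proposition for random matrices.

\begin{lem}\label{lem:generic}
A matrix whose columns are independent and uniform on the unit sphere is generic with probability one. Lebesgue-almost every matrix is generic.
\end{lem}
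\begin{proof}
A vector $b\in\R^s$ is orthogonal to no eigenvector of a symmetric matrix $W$ exactly when
\[
\det[b,Wb,\dots,W^{s-1}b]\ne0.
\]
So (G3) says that this determinant is non-zero for $W=G_{SS}$ and for each of the vectors $b=\Phi_S^\T\varphi_i$ and $b=\Phi_S^\T(\varphi_i\pm\varphi_l)$, $i\ne l$. Likewise (G1) and (G2) say that certain minors and resultants are non-zero. All of these are polynomials in $\Phi$, so the second assertion follows from the first. We therefore take spherical columns, for which (G1) is clear.

Consider (G3) for $i,l\in S$. The determinants are analytic functions on a connected product of spheres, so one example suffices. Let $W$ be the adjacency matrix of a path through $S$ that begins with $i,l$ and has edge weights $1,\dots,1,t$, where $t\ne0$. For small $\varepsilon>0$, $I+\varepsilon W$ is a positive definite Gram matrix of unit vectors. An eigenvector $u$ of $W$ with eigenvalue $\mu$ has $u_i\ne0$ and $u_l=\mu u_i$. It is thus enough that $\pm1$ are not eigenvalues of $W$. The characteristic polynomials of the initial segments of the path satisfy
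\[
P_s(\mu)=\mu P_{s-1}(\mu)-t^2P_{s-2}(\mu),
\]
and $P_{s-1},P_{s-2}$ have no common root. Hence $P_s(\pm1)\ne0$ for all but finitely many $t$.

In particular $G_{SS}$ has simple eigenvalues almost surely. Given $\Phi_S$ and an eigenvector $u$, the entries $(Gu)_j=\ip{\varphi_j}{\Phi u}$ with $j\notin S$ are independent and have continuous distributions. This gives the rest of (G3).

For (G2), take $j\in S'\setminus S$ and $R=S'\setminus\{j\}$. The path example also shows that $G_{RR}$ has simple eigenvalues almost surely. Condition on all columns except $\varphi_j$, and let $\lambda$ be an eigenvalue of $G_{SS}$. With $b=\Phi_R^\T\varphi_j$,
\[
\det(G_{S'S'}-\lambda I)=(1-\lambda)\det(G_{RR}-\lambda I)-b^\T\operatorname{adj}(G_{RR}-\lambda I)\,b .
\]
The adjugate is non-zero, because $G_{RR}-\lambda I$ has nullity at most one. Since $b$ has a density on $\R^{s-1}$, the determinant is non-zero almost surely.
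\end{proof}

For an index set $R$, call $j\notin R$ \emph{visible from $R$} if some $v\in\R^R$ satisfies
\[
|(Gv)_j|>|(Gv)_l|\qquad\text{for all }l\notin R\cup\{j\}.
\]
Then $j$ is also visible from each larger set that does not contain it.

Visibility produces plain arrows for every $y$. Let $i\in S$ and $R=S\setminus\{i\}$, and let $j\notin S$ be visible from $R$. After a small perturbation, the witness $v$ has no zero entry on $R$. For small $\gamma>0$ the vector $v-\gamma Gv$ then has top set $R\cup\{j\}$. So does
\[
a^S_{\gamma,\gamma}(Mv)=M(v-\gamma Gv)+\gamma\Phi^\T y
\]
for large $M$. We refer to the arrow $S\to R\cup\{j\}$ as \emph{exchanging $i$ for $j$}.

\begin{lem}\label{lem:conn}
Under the hypotheses of Theorem \ref{thm:main}, with probability at least $1-e^{-cs}$, any $S$ can be turned into any $T$ by at most $2s$ such exchanges.
\end{lem}
\begin{proof}
When $c$ is small, the condition $3s\le e^{cs}$ forces $s$ to be large. Let $E$ be the event that $\|\varphi_l\|^2\le2$ for all $l$. It fails with probability at most $ne^{-s/4}$.

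Fix a set $R$ of size $r$ with $s/5\le r<s$. The vectors
\[
\xi_l=\sqrt m\,G_{RR}^{-1/2}\Phi_R^\T\varphi_l\qquad(l\notin R)
\]
are independent standard Gaussian vectors in $\R^r$, and on $E$ they satisfy $\|\xi_l\|^2\le4s$. The choice $v=\sqrt m\,G_{RR}^{-1/2}\xi_j$ gives $(Gv)_l=\ip{\xi_l}{\xi_j}$. So if $j\notin R$ is invisible from $R$, then $\|\xi_j\|^2\le r/2$, or $|\ip{\xi_l}{\xi_j}|\ge r/2$ for some $l\ne j$.

Expose the $\xi_j$ in increasing order of $j$. \emph{Flag} $j$ if $\|\xi_j\|^2\le r/2$, or if some earlier $l$ has $\|\xi_l\|^2\le4s$ and $|\ip{\xi_l}{\xi_j}|\ge r/2$. Given the earlier vectors, this has probability at most
\[
e^{-r/16}+2ne^{-r^2/(32s)}\le n^{-1}e^{-s/1000}.
\]
Hence at least $t$ indices are flagged with probability at most $e^{-ts/1000}$. The same holds for decreasing order. On $E$, each invisible index is flagged in one of the two orders. For every integer $t\ge1$ we obtain
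\begin{equation}\label{eq:inv}
\Pr\big(E\text{ holds and at least }2t-1\text{ indices outside }R\text{ are invisible from }R\big)\le2e^{-ts/1000}.
\end{equation}

Let $K=2\lceil\kappa s\rceil$, where $\kappa>0$ is an absolute constant so small that $K\le s/25$ and $(es/K)^K\le e^{s/2000}$ for large $s$. Put $H=\{1,\dots,\lfloor s/4\rfloor\}$. We require two properties.
\begin{enumerate}
\item[(i)] For each $R$ with $s/5\le|R|<s$, at most $K$ indices outside $R$ are invisible from $R$.
\item[(ii)] For each $H'\subset H$ with $|H\setminus H'|\le K$, every index outside $H'$ is visible from $H'$.
\end{enumerate}
Apply \eqref{eq:inv} with $t=K/2$ for (i) and with $t=1$ for (ii). The probability that either fails is at most
\[
ne^{-s/4}+2n^se^{-\kappa s^2/1000}+2e^{-s/2000}\le e^{-cs},
\]
provided $c$ is small in terms of $\kappa$.

Assume (i) and (ii), and let $S$ denote the current set. We reach $T$ in three phases.

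First, while $|H\setminus S|>K$, pick $i\in S\setminus H$. By (i), some $j\in H\setminus S$ is visible from $S\setminus\{i\}$, and we exchange $i$ for $j$. At the end of this phase, $H'=H\cap S$ is one of the sets in (ii).

Second, choose $T_0\subset T$ of size $\lfloor s/2\rfloor$. Let $T_1$ consist of $T_0$ and those members of $T\setminus T_0$ that are invisible from $T_0$. By (i), $|T_1\cup H'|\le3s/4+K<s$. Bring in the missing members of $T_1$ one at a time, always removing an index outside $T_1\cup H'$. This is possible because they are visible from $H'$.

Third, bring in the missing members of $T$, always removing an index outside $T$. This is possible because they are visible from $T_0$.

The first phase uses at most $s/4$ exchanges, and the other two use at most $s$ together.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:generic}, $\Phi$ is generic almost surely. On the event of Lemma \ref{lem:conn}, $(\Phi,y)$ is plainly connected for every $y$. Since $m=2s$, the set $X$ has at most one element. Proposition \ref{prop:main} gives (a) and (b).
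\end{proof}

\subsection{Failure of Convergence}
The exponential bound on $n$ in Theorem \ref{thm:main} is needed, even if the coefficients may depend on $\Phi$ and $x$.

\begin{prop}\label{prop:fail}
Let $\Phi\in\R^{2s\times n}$ be Gaussian with $n\ge e^{30s}$. With probability at least $1-e^{-s}$, for every $y$ and every real sequence $(\gamma_k,\omega_k)$, the iteration \eqref{eq:it} started at $\xk{-1}=\xk0=0$ has $\xk k_1=0$ for all $k$.
\end{prop}
\begin{proof}
We have $\|\varphi_1\|\le2$ except with probability $e^{-3s/2}$. Take a $\frac15$-net of the unit sphere with at most $11^{2s}$ points. For a net point $u$, the formula for a shifted Gaussian density and the symmetry of the ball give
\[
\Pr(\|\varphi_l-5u\|\le1)\ge e^{-25s}\Pr(\|\varphi_l\|\le1)\ge e^{-26s}.
\]
Split the columns other than $\varphi_1$ into $3s$ groups, each of size at least $e^{29s}$. Except with probability $3s\,11^{2s}\exp(-e^{3s})$, every group meets every one of these balls. Then for each $r\ne0$ there are $3s$ columns with $\ip{\varphi_l}{r}\ge3\|r\|>|\ip{\varphi_1}{r}|$.

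Suppose that $\xk k_1=\xk{k-1}_1=0$, and put $r=y-\Phi\xk k$. Outside the supports of these two iterates, the argument of $\Ht$ has entries $\omega_k\gamma_k\ip{\varphi_l}{r}$. At least $s$ of the $3s$ indices above lie outside both supports. So the first entry of the argument is either zero or discarded.
\end{proof}

After multiplication by a small scalar, such a matrix has restricted isometry constant $\delta_{2s}<1$, and the proof is unaffected. Yet no choice of coefficients recovers the first coordinate vector. In particular Lemma 8 and Corollary 9 of \cite{Pope} do not hold. The argument given there bounds the norm of $I-\gamma G_{SS}$ by its largest eigenvalue, which overlooks its negative eigenvalues.

\section{Modifications}\label{sec:mod}
\subsection{Signals of Any Length}
For other matrices there need be no limit on $n$.

\begin{cor}\label{cor:long}
For every $n\ge2s$ there is a non-empty open set of $2s\times n$ matrices, almost all of which satisfy conclusions (a) and (b) of Theorem \ref{thm:main}.
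\end{cor}
\begin{proof}
Start with the columns $\varphi_j=(\cos(\pi j/n),\sin(\pi j/n),0,\dots,0)^\T$. If $|R|=s-1\ge2$ and $j\notin R$, there is $v\in\R^R$ with $\Phi v=\varphi_j$. Then $(Gv)_j=1>|(Gv)_l|$ for $l\ne j$, so $j$ is visible from $R$. These finitely many strict inequalities persist in a neighbourhood of this matrix, and there all exchanges are possible. Apply Lemma \ref{lem:generic} and Proposition \ref{prop:main}.
\end{proof}

\subsection{Using $s+1$ Measurements}
If a null set of signals may be excluded, $s+1$ measurements determine $x$. The iteration attains this bound as well, for every $n$.

\begin{thm}\label{thm:plus}
Let the columns of $\Phi\in\R^{(s+1)\times n}$ be independent and uniform on the unit sphere. With probability one, for every $y$, the unrestricted version of Algorithm 1 converges to an $s$-sparse solution of $\Phi q=y$ whenever one exists. In particular, for every $T$ and almost every $x\in\R^T$, it converges to $x$ when $y=\Phi x$.
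\end{thm}
\begin{proof}
Almost surely $\Phi$ is generic and $G$ has no zero entry. Let $S$ be a set that is not solving, and let $i\in S$ and $j\notin S$. We show that there is an arrow from $S$ to $(S\setminus\{i\})\cup\{j\}$. This implies that $(\Phi,y)$ is connected, so that Proposition \ref{prop:main} applies.

The columns in $S\cup\{j\}$ form a basis. Hence $y-\Phi p=t\varphi_j$ for some $p\in\R^S$, with $t\ne0$ because $S$ is not solving. The columns are unit vectors and no two are parallel, so $|g(p)_j|>|g(p)_l|$ for all $l\ne j$.

Perturb $p$ within $\R^S$, keeping these inequalities, so that
\[
g(p)_i\ne0,\qquad p_l\,g(p)_i-p_i\,g(p)_l\ne0\quad(l\in S\setminus\{i\}).
\]
This is possible because these polynomials in $p$ are non-zero: the first contains the term $-p_i$, and the second contains $G_{li}p_i^2$. Put $\tau=-p_i/g(p)_i$. The only entry of $p+\tau g(p)_S$ that vanishes on $S$ is the $i$th. For small $\gamma>0$, the vector $a^S_{\tau,\gamma}(p)$ therefore has the required top set.

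Finally, if $S\ne T$, the spans of $\Phi_S$ and $\Phi_T$ are different hyperplanes by (G1). So for almost every $x\in\R^T$ the only solving set is $T$.
\end{proof}

\subsection{Noisy Measurements}
With noise the iterates usually do not converge, by Theorem \ref{thm:main}(b). It is enough to keep the best one seen so far.

\begin{cor}
On the event of Theorem \ref{thm:main}, let $\hat x^{(k)}$ minimise $f$ among $\xk1,\dots,\xk k$. Then $f(\hat x^{(k)})\to\min_\Sigma f$ for every $y$. If $y=\Phi x+e$ with $x\in\Sigma$, then
\[
\limsup_{k\to\infty}\|\hat x^{(k)}-x\|\le2\|e\|/\sigma,
\]
where $\sigma>0$ is the least singular value among all submatrices formed by $2s$ columns.
\end{cor}
\begin{proof}
The first claim holds in both cases of Theorem \ref{thm:main}. For the second, use $\min_\Sigma f\le\|e\|^2$ and $\sigma\|\hat x^{(k)}-x\|\le f(\hat x^{(k)})^{1/2}+\|e\|$.
\end{proof}

\subsection{Coefficients Tuned to the Signal}
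Pope also considers choosing the step-length with knowledge of $x$. If both coefficients are chosen with this knowledge, a short schedule is enough.

\begin{cor}\label{cor:short}
Fix a deterministic rule for ties. On the event used in the proof of Theorem \ref{thm:main}, for every $s$-sparse $x$ there is a list of $O(s^2)$ real letters with which \eqref{eq:it}, started at zero with $y=\Phi x$, reaches $x$ exactly.
\end{cor}
\begin{proof}
Let $x\ne0$. By (G1), $\Phi^\T y$ has at most $2s-1$ zero entries, and so more than $s$ non-zero entries. A letter $(M,1)$ with $M$ large therefore produces a moving vector $q$.

Apply the proof of Lemma \ref{lem:gather}(a) to $Q=\{q\}$, using the path of Lemma \ref{lem:conn}. This takes $O(s)$ plain jumps and $O(s^2)$ slides. A plain jump is one letter. A safe slide of length $\tau$ is carried out exactly by the two letters $(t,1)$ and $(0,\tau/t)$, with $t>0$ small.
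\end{proof}

\section{Comparison to Previous Algorithms}\label{sec:comp}
The recursion \eqref{eq:it} and the suggestion that hard thresholding might reach the $\ell_0$ bound both come from \cite{Pope}. Established guarantees for IHT need considerably more than uniqueness of the sparse solution. A typical condition is $\delta_{3s}<(\sqrt5-1)/2$ \cite{ZL}, which cannot hold with fewer than $3s$ rows. An arbitrary restricted condition number $\kappa$ is allowed in \cite{JTK,LB}, at the price of keeping on the order of $\kappa^2s$ entries. The analyses of IHT with momentum in \cite{KK,SZZM,MM} also rest on restricted isometry or restricted convexity. We know of no earlier result showing that IHT, with or without momentum, recovers all $s$-sparse vectors from $2s$ Gaussian measurements, or from any number of measurements independent of $n$.

Cartis and Thompson \cite{CT} analyse IHT for Gaussian matrices by showing that it converges to a fixed point, and then finding dimensions for which the signal is the only one. Lemma \ref{lem:settle} is a quantitative version of their convergence step, which goes back to \cite{BD08}. We allow wrong fixed points to exist. They form a finite set from which the iterate can be steered.

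Other decoders are known at these sample sizes. Exhaustive search attains both $2s$ and $s+1$, and Prony's method attains $2s$ in polynomial time for Fourier measurements \cite[Chapter 2]{FR}. Message passing with spatially coupled matrices attains the information-theoretic rate for random signals \cite{DJM}. Algorithm 1 is much slower than any of these. Its interest is that the search is carried out by \eqref{eq:it} itself, with no list of supports and no test for success.

Two ideas in the proof are borrowed. Treating the parameters of a numerical iteration as controls, and asking which points can be reached, is the approach of Helmke and Fuhrmann \cite{HF} and of Jordan \cite{Jordan}. The density statement in the proof of Lemma \ref{lem:slide} is an elementary fact of that kind. Driving the states of a finite system into an absorbing state one at a time is the standard construction of a synchronising word \cite{Volkov}, and using one input sequence for all systems is in the spirit of universal traversal sequences \cite{AKLLR}. The work specific to thresholding lies in steering through its discontinuities for every $y$, and in connecting all supports of a Gaussian matrix with only $2s$ rows.

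\section{Conclusion}
Accelerated hard thresholding, run with one fixed sequence of positive step-lengths and weights in $[1,2)$, recovers every $s$-sparse vector from $2s$ Gaussian measurements when $3s\le n\le e^{cs}$. The factor $\log(n/s)$ in the usual guarantees is therefore not forced by the form of the iteration. Any lower bound of that order must restrict the coefficients or the running time. By Corollary \ref{cor:short}, if the coefficients may depend on the signal, no such bound holds even for $O(s^2)$ iterations.

Our proof uses unbounded step-lengths, and it needs momentum to carry out the slides. We do not know whether a schedule of step-lengths alone can attain the $\ell_0$ bound, nor how quickly a schedule that is independent of the signal can do so.

\begin{thebibliography}{99}
\bibitem{AKLLR} R.~Aleliunas, R.~M. Karp, R.~J. Lipton, L.~Lov\'asz and C.~Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. In \emph{Proc.\ FOCS}, 1979.
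\bibitem{BD08} T.~Blumensath and M.~E. Davies. Iterative thresholding for sparse approximations. \emph{J.\ Fourier Anal.\ Appl.}, 14, 2008.
\bibitem{BD09} T.~Blumensath and M.~E. Davies. Iterative hard thresholding for compressed sensing. \emph{Appl.\ Comput.\ Harmon.\ Anal.}, 27, 2009.
\bibitem{CT} C.~Cartis and A.~Thompson. A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing. arXiv:1309.5406.
\bibitem{DJM} D.~L. Donoho, A.~Javanmard and A.~Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. \emph{IEEE Trans.\ Inform.\ Theory}, 59, 2013.
\bibitem{FPRU} S.~Foucart, A.~Pajor, H.~Rauhut and T.~Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. \emph{J.\ Complexity}, 26, 2010.
\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
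\bibitem{GV} G.~H. Golub and R.~S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. \emph{Numer.\ Math.}, 3, 1961.
\bibitem{Gro} K.~Gr\"ochenig. Acceleration of the frame algorithm. \emph{IEEE Trans.\ Signal Process.}, 41, 1993.
\bibitem{HF} U.~Helmke and P.~A. Fuhrmann. Controllability of matrix eigenvalue algorithms: the inverse power method. \emph{Systems Control Lett.}, 41, 2000.
\bibitem{JTK} P.~Jain, A.~Tewari and P.~Kar. On iterative hard thresholding methods for high-dimensional M-estimation. arXiv:1410.5137.
\bibitem{Jordan} J.~Jordan. \emph{Reachable Sets of Numerical Iteration Schemes}. PhD thesis, Universit\"at W\"urzburg, 2008.
\bibitem{KK} R.~Khanna and A.~Kyrillidis. IHT dies hard: provable accelerated iterative hard thresholding. arXiv:1712.09379.
\bibitem{LB} H.~Liu and R.~Foygel Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841.
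\bibitem{MM} S.~Mukhopadhyay and D.~Mukherjee. Consecutive support matching induced parameter tuning accelerates momentum iterative hard thresholding. arXiv:2606.09382.
\bibitem{Pope} G.~Pope. Modified frame reconstruction algorithm for compressive sensing. arXiv:0906.1079.
\bibitem{SZZM} Z.-F. Sun, J.-C. Zhou, Y.-B. Zhao and N.~Meng. Heavy-ball-based hard thresholding algorithms for sparse signal recovery. arXiv:2204.09300.
\bibitem{Volkov} M.~V. Volkov. Synchronizing automata and the \v{C}ern\'y conjecture. In \emph{Proc.\ LATA}, 2008.
\bibitem{Young} D.~Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{J.\ Math.\ and Phys.}, 32, 1953.
\bibitem{ZL} Y.-B. Zhao and Z.-Q. Luo. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. \emph{Sci.\ China Math.}, 66, 2023.
\end{thebibliography}
\end{document}
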